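\documentclass{article}
\usepackage[a4paper]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\CC}{\mathbb{C}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\tX}{\mathcal{X}}
\newcommand{\tB}{\mathcal{B}}
\newcommand{\tC}{\mathcal{C}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\sD}{\mathsf{D}}
\newcommand{\sS}{\mathsf{S}}
\newcommand{\sK}{\mathsf{K}}
\newcommand{\FN}[1]{\|#1\|_F}
\newcommand{\ON}[1]{\|#1\|_{\mathrm{op}}}
\newcommand{\ip}[1]{\langle #1\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\exc}{exc}
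\DeclareMathOperator{\cor}{cor}
\DeclareMathOperator{\Sk}{Sk}

\title{A Quasitubal Eckart--Young Theorem\\ With Finitely Supported Complex Factors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Under the t-product, a tensor whose tubes are square summable sequences on $\ZZ^d$ is a multichannel convolution. Its best approximation of tubal rank $r$ is found by truncating an SVD at every frequency. The resulting factors have infinite tubes, and cutting these tubes can destroy the approximation. We show that, over the complex numbers and in the Frobenius norm, the Eckart--Young error is nevertheless approached at a universal rate by factors with finite tubes and inner dimension $r$. If $\tX$ has finite spread $n$, measured by a fourth moment of its tubes, then there are factors supported in $[-N,N]^d$ whose error exceeds the optimum by at most $c\log^{7/2}(4r)\,(n/N)\|\tX\|$. The constant $c$ is absolute, and no gap between singular values is assumed. For $d\ge2$ the order $1/N$ cannot be improved. For tensors with a smooth symbol and a gap, we show that the rate is a topological invariant: the excess squared error either decays faster than every power of $N$, or has exact order $N^{-\kappa}$ for an integer $\kappa\le d$ with $\pi_{\kappa-1}(U(r))\neq0$.
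\end{abstract}

\section{Introduction}
The tubal framework treats a tensor as a matrix whose entries are tubes. Its main attraction is an Eckart--Young theorem: truncating the tubal SVD gives a best approximation of any prescribed tubal rank~\cite{KM,KHAN}. For tubes of finite size, it is now known exactly which algebras and inner products support such a theorem~\cite{Mor,HK}.

Mor and Avron~\cite{MA} carried the framework to tubes in a separable Hilbert space, using a product that is diagonal in an orthonormal basis. They pointed out that an optimal approximation with infinite tubes is of limited use unless it is \emph{finitely representable}, and they obtained such approximations by keeping finitely many singular values in the transform domain. Among the intended applications they listed linear time-invariant systems.

For such systems the product of tubes is convolution, as in the original t-product, and the transform domain is a continuum. No nonzero tensor is then described by finitely many singular values. The natural finite object of tubal rank $r$ is a product $\tB\star\tC$ of an $m\times r$ and an $r\times p$ tensor with finitely supported tubes. This is a pair of finite filter banks joined by $r$ channels. The goal of this paper is to determine what remains of the Eckart--Young theorem for these products.

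Three obstacles stand in the way. The truncated SVD jumps where singular values cross, and it may oscillate wildly even when the tensor is almost constant in frequency. Even a smooth truncation may have no continuous factors, because its column spaces can form a nontrivial vector bundle. Finally, the usual remedy from randomized linear algebra, oversampling, changes the rank.

Our main result (Theorem~\ref{thm:main}) shows that the cost of all three is small. Let $E_r(\tX)$ be the Eckart--Young error in the Frobenius norm, and let $E_{r,N}(\tX)$ be the least error with complex factors supported in $[-N,N]^d$. If $\tX$ has finite spread $n$, then
\begin{equation}\label{eq:intro}
E_r(\tX)\le E_{r,N}(\tX)\le E_r(\tX)+c\log^{7/2}(4r)\,\frac nN\,\|\tX\| .
\end{equation}
The spread is defined in Section~\ref{sec:algebra}, and is at most the Euclidean radius of the support of $\tX$. The rank is not increased, the optimal error appears with coefficient one, and $c$ does not depend on $m$, $p$, $d$ or any gap. The theorem also gives a bound for every square summable tensor, and it follows from a statement about arbitrary transform domains (Theorem~\ref{thm:general}).

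Our second result (Theorem~\ref{thm:rates}) concerns tensors with a smooth symbol and a gap after the $r$-th singular value. For these, the rate at which $E_{r,N}$ approaches $E_r$ is determined by the topology of the leading singular subspaces. In particular, the order $1/N$ in~\eqref{eq:intro} is optimal for every $r$ and every $d\ge2$.

The construction behind~\eqref{eq:intro} has three steps. We replace the truncated SVD by a random truncation, choose random factors of the result, and average these factors over nearby frequencies. The same random numbers are used at all frequencies. The factors are allowed to be discontinuous. What saves the construction is that averaging incurs an error which is quadratic in their oscillation.

\section{Preliminaries}
\subsection{Notations and Basic Definitions}
All matrices are complex. We write $\ip{A,B}=\operatorname{Re}\tr(A^*B)$, and use $\FN{\cdot}$, $\ON{\cdot}$ and $\|\cdot\|_*$ for the Frobenius, operator and nuclear norms. The Schatten $4$-norm is $\|Z\|_4=\FN{ZZ^*}^{1/2}$. The entrywise product is $\odot$, the pseudoinverse is $A^\dagger$, and $A\succeq0$ means that $A$ is positive semidefinite. Singular values $\sigma_i$ are listed in decreasing order and padded with zeros. Given a target rank $r\ge1$, we put
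\[
L=\log(4r),\qquad \tau_r(X)^2=\sum_{i>r}\sigma_i(X)^2,\qquad \exc_X(Y)=\FN{X-Y}^2-\tau_r(X)^2 .
\]
The \textbf{excess} $\exc_X(Y)$ is nonnegative when $\rank Y\le r$. The letter $c$ denotes absolute constants, and $a\lesssim b$ means $a\le cb$.

We use the inequalities of Weyl and Mirsky for singular values, and the following standard facts~\cite{Bhatia}.
\begin{itemize}
\item[(M1)] The positive and negative parts $A\mapsto A_\pm$ of Hermitian matrices are $1$-Lipschitz in $\FN{\cdot}$.
\item[(M2)] For $0\le\alpha\le1$, the function $t^\alpha$ is operator monotone and operator concave on $[0,\infty)$.
\item[(M3)] If $A,B\succeq0$, then $\|A-B\|_4^2\le\FN{A^2-B^2}$ (Birman--Koplienko--Solomyak).
\item[(M4)] Along a Hermitian path $S_t$, in an eigenbasis of $S_t$ with eigenvalues $s_i$, the derivative of $f(S_t)$ has entries $f^{[1]}(s_i,s_j)\dot S_{ij}$. Here $f$ is $C^1$ and $f^{[1]}$ is its divided difference.
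\end{itemize}

A \textbf{Gaussian} matrix has independent standard complex normal entries $g$, so that $\EE|g|^2=1$ and $\EE|g|^{-1}=\sqrt\pi$. If $G$ has full row rank, then $\FN{G^\dagger}^2=\sum_i d_i^{-2}$, where $d_i$ is the distance from row $i$ to the span of the other rows. For a $k\times(k+j)$ Gaussian matrix, $d_i^2$ is a sum of $j+1$ independent copies of $|g|^2$. A union bound gives
\begin{equation}\label{eq:tail}
\Pr(\ON{G^\dagger}>t)\le k\,(k/t^2)^{j+1}.
\end{equation}

We pass between rectangular and positive semidefinite matrices as follows. For $X\in\CC^{m\times p}$ and a Hermitian matrix $A$ of order $M=m+p$, with upper right block $A_{12}$, let
\[
\sD(X)=\begin{pmatrix}0&X\\X^*&0\end{pmatrix},\qquad \sS(X)=\sD(X)_+,\qquad \cor(A)=2A_{12}.
\]
The maps $\sS$ and $\cor$ are $\sqrt2$-Lipschitz, and $\ip{A,\sD(X)}=\ip{\cor A,X}$. If $X=U\Sigma V^*$ is a compact SVD, then $\sS(X)=J\Sigma J^*$ for the isometry $J=2^{-1/2}\binom UV$, and $\cor(JAJ^*)=UAV^*$. Thus $\cor\sS(X)=X$, the nonzero eigenvalues of $\sS(X)$ are the nonzero singular values of $X$, and $\cor$ preserves the norm of Hermitian matrices with range in $\ran\sS(X)$.

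\subsection{Polynomial and Parameter Dependent Matrices}
Truncation at each frequency goes back to Brillinger's dynamic principal components~\cite[Chapter 9]{Brillinger}, where the filters are infinite. Giesbrecht et al.~\cite{GHL} and Das et al.~\cite{DDDG} study the structure and computation of low rank approximations of matrix polynomials. Our question is how the error of polynomial factors compares with the pointwise optimum.

The closest comparison of this kind that we know is due to Kressner and Lam~\cite{KL}. They sketch a parameter dependent matrix with a single Gaussian matrix having $r+s$ columns, $s\ge2$, and bound the mean squared $L^2$ error by $1+r/(s-1)$ times the optimal one for rank $r$. Their approximation has rank $r+s$ and is not polynomial in the parameter. We take from them the idea of one sketch for all parameters, and from~\cite{HMT} the use of powers to sharpen a sketch.

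The role of topology is familiar from solid state physics. Monaco et al.~\cite{MPPT} prove, for $d\le3$, that an analytic family of projections on a torus has frames in $H^s$ for all $s<1$, and has a frame in $H^1$ only if its Chern numbers vanish. Their frames are built by parallel transport from a skeleton, a method that we follow in Section~\ref{sec:rates}.

\subsection{The Quasitubal Algebra of Convolutions}\label{sec:algebra}
A tensor $\tX\in\ell_2(\ZZ^d)^{m\times p}$ has frontal slices $\tX_k\in\CC^{m\times p}$, $k\in\ZZ^d$. Its \textbf{symbol} is $\widehat\tX(\theta)=\sum_k\tX_ke^{ik\cdot\theta}$, defined on $\TT^d=(\mathbb R/2\pi\ZZ)^d$ with normalized measure. Its norm is given by $\|\tX\|^2=\sum_k\FN{\tX_k}^2=\int\FN{\widehat\tX}^2$. The product $\star$ multiplies matrices of tubes using convolution, so it multiplies symbols pointwise. The quasitubes, that is, the bounded operators that commute with multiplication by tubes, form the algebra $L^\infty(\TT^d)$. It takes the place of $\ell_\infty$ in~\cite{MA}.

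\paragraph{Best-Rank Approximation.}
Let $1\le r\le\min(m,p)$. By the matrix Eckart--Young theorem, the distance from $\tX$ to the tensors whose symbol has rank at most $r$ almost everywhere is
\[
E_r(\tX)=\Big(\int_{\TT^d}\tau_r(\widehat\tX(\theta))^2\,d\theta\Big)^{1/2}.
\]

\begin{definition}[Finite Factors]
We denote by $E_{r,N}(\tX)$ the infimum of $\|\tX-\tB\star\tC\|$ over complex $m\times r$ tensors $\tB$ and $r\times p$ tensors $\tC$ supported in $[-N,N]^d$. The \textbf{tails} of $\tX$ at scale $N\ge1$, and the \textbf{spread} of $\tX\ne0$, are defined by
\[
\omega_j^2=\sum_k\min(1,|k|/N)^{2j}\FN{\tX_k}^2\quad(j=1,2),\qquad n^4=\|\tX\|^{-2}\sum_k|k|^4\FN{\tX_k}^2 ,
\]
where $|k|$ is the Euclidean norm.
\end{definition}

One cannot bound $E_{r,N}$ by approximating the optimal truncation. To see this, take $d=r=1$ and $\widehat\tX=\diag(1+\eta\cos j\theta,\,1-\eta\cos j\theta)$ with $j>2N$. The spread tends to $0$ with $\eta$. However, the optimal truncation is within $\eta$ of a pair of square waves of frequency $j$, so its distance from every admissible product is at least $2^{-1/2}-\eta$.

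\section{Excess Error and Gaussian Sketches}
This section collects four tools. The first is a form of the Procrustes alignment used in low rank optimization~\cite{GJZ}.

\begin{lemma}[Aligned Factors]\label{lem:align}
Let $S,S'\succeq0$ have rank at most $k$, and let $\delta=\FN{S-S'}$. There are $R,R'$ with $k$ columns such that $RR^*=S$, $R'R'^*=S'$, and, with $\Delta=R'-R$ and $R_t=R+t\Delta$,
\[
\FN{R_t\Delta^*}\le2\delta\quad(0\le t\le1),\qquad \FN{\Delta\Delta^*}\le4\delta .
\]
If $S$ and $S'$ have rank $k$, then so does every $R_t$.
\end{lemma}
\begin{proof}
Multiplying $R'$ by a unitary matrix, we arrange that $R^*R'\succeq0$. Then
\[
R_t^*R_t=(1-t)^2R^*R+t^2R'^*R'+2t(1-t)R^*R'\preceq4R_{1/2}^*R_{1/2},
\]
and the equality gives the claim on ranks. We have $S'-S=R_{1/2}\Delta^*+\Delta R_{1/2}^*$, and $\Delta^*R_{1/2}$ is Hermitian. Hence $\delta^2=2\FN{R_{1/2}\Delta^*}^2+2\FN{\Delta^*R_{1/2}}^2$. This proves the first bound. The second follows from $\Delta=R_1-R_0$.
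\end{proof}

Next, moving a low rank approximation by $\delta$ costs only $\delta^2$ in excess, up to constants. No gap is needed.

\begin{lemma}\label{lem:excess}
If $Y,Y'$ have rank at most $r$, then $\exc_X(Y')\lesssim\exc_X(Y)+\FN{Y-Y'}^2$ for every $X$.
\end{lemma}
\begin{proof}
Put $\delta=\FN{Y-Y'}$, $\eta^2=\exc_X(Y)$ and $\lambda=\sigma_{r+1}(X)$. Apply Lemma~\ref{lem:align} to $\sS(Y),\sS(Y')$ with $k=r$, and let $Y''=\cor((R-\Delta)(R-\Delta)^*)$. The matrix $\Psi=Y'+Y''-2Y=2\cor(\Delta\Delta^*)$ satisfies $\FN\Psi\lesssim\delta$ and $\|\Psi\|_*\le4\FN\Delta^2$. Expanding squares gives
\[
\exc_X(Y')+\exc_X(Y'')=2\eta^2-2\ip{X-Y,\Psi}+\delta^2+\FN{Y''-Y}^2 .
\]
Since $\exc_X(Y'')\ge0$ and $\FN{Y''-Y}\lesssim\delta$, it remains to bound the inner product.

Weyl's inequality $\sigma_i(X-Y)\ge\sigma_{i+r}(X)$ yields $\sum_i(\sigma_i(X-Y)-\lambda)_+^2\le\eta^2$. Clipping the singular values of $X-Y$ at $\lambda$, we get $|\ip{X-Y,\Psi}|\le\eta\FN\Psi+\lambda\|\Psi\|_*$. Mirsky's inequality gives $\sum_{i\le r}(\sigma_i(X)-\sigma_i(Y))^2\le\eta^2$, so $\FN{(\lambda I-R^*R)_+}\le\eta$. Therefore
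\[
\lambda\FN\Delta^2=\FN{R\Delta^*}^2+\ip{\lambda I-R^*R,\Delta^*\Delta}\lesssim\delta^2+\eta\delta . \qedhere
\]
\end{proof}

For $\mu>0$ and matrices $A,\Psi$ of equal size, define
\begin{equation}\label{eq:levi}
\LL_\mu(A;\Psi)=\mu\tr\big[(\mu+A^*A)^{-1}\Psi^*(\mu+AA^*)^{-1}\Psi\big]=\sum_{a,b}\frac{\mu\,|\Psi_{ab}|^2}{(\mu+h_a^2)(\mu+h_b^2)} .
\end{equation}
Here $h_a=\sigma_a(A)$, and the entries are taken in full left and right singular bases of $A$. The following identity lets us differentiate a sketch without paying for its condition number.

\begin{lemma}[Transposition Symmetry]\label{lem:sym}
Let $F,\Theta$ be Hermitian, let $\Omega$ be Gaussian, and put $A=F\Omega$. Then
\[
\EE\,\LL_\mu(A;F\Theta\Omega)=\EE\,\LL_\mu(A;\Theta A).
\]
\end{lemma}
\begin{proof}
Direct differentiation shows that $\LL_\mu(A;\Psi)$ is the value at $z=0$ of $\partial_z\partial_{\bar z}\log\det(\mu+(A+z\Psi)^*(A+z\Psi))$. By unitary invariance of $\Omega$, the function $\varphi(B)=\EE\log\det(\mu+\Omega^*B^*B\Omega)$ depends only on the singular values of $B$. Hence $\varphi(F+zF\Theta)=\varphi(F+\bar z\Theta F)$. Apply $\partial_z\partial_{\bar z}$ at $0$. We may differentiate under the expectation because the derivatives grow polynomially in $\Omega$.
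\end{proof}

\begin{lemma}\label{lem:rank}
Let $F_t$, $0\le t\le1$, be a Lipschitz path of matrices of rank at least $k$, and let $\Omega$ be Gaussian with at least $k$ columns. Almost surely, $\rank(F_t\Omega)\ge k$ for all $t$.
\end{lemma}
\begin{proof}
As $\sigma_k(F_t)$ is bounded below, \eqref{eq:tail} gives $\Pr(\sigma_k(F_t\Omega)<\eta)=O(\eta^2)$ uniformly in $t$. Fix a bound on $\ON\Omega$. If the rank drops below $k$, then $\sigma_k(F_t\Omega)=O(1/j)$ at some $t\in\{0,1/j,\dots,1\}$. This has probability $O(1/j)$, and $j$ is arbitrary.
\end{proof}

\section{Random Rank Truncations}
We now construct a substitute for the truncated eigendecomposition of a positive semidefinite matrix. Its oscillation is controlled by an inner product, which will later allow an integration by parts.

Fix a smooth nonincreasing function $\xi$ with $\xi=1$ on $[0,2]$, $\xi=0$ on $[3,\infty)$ and $|\xi'|\le2$.

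\begin{definition}[Random Truncation]\label{def:T}
Let $1\le r<M$, $\beta\ge8$ and $q=\beta L$, and let $\Omega$ be an $M\times(M-r)$ Gaussian matrix. For $S\succeq0$ with eigenvalues $s_1\ge\dots\ge s_M$, put $\rho=(\sum_{i>r}s_i^{2q})^{1/2q}$. If $\rho=0$, let $T(S)=S$. Otherwise, let $P$ be the orthogonal projection onto
\[
S^q\ker\big(\Omega^*\xi(S/\rho)^2\big),
\]
and let $T(S)=S^{1/2}PS^{1/2}$.
\end{definition}

The map $T$ is positively homogeneous. The level $\rho$ is $1$-Lipschitz in $S$, and $s_{r+1}\le\rho\le\tau_r(S)$. For fixed $S$ with $\rho>0$, the kernel above almost surely has dimension $r$ and meets $\ker S$ trivially. The range of $P$ then has dimension $r$, lies in $\ran S$, and contains all eigenvectors with eigenvalue at least $3\rho$. Consequently, for each fixed $S$, almost surely $T$ is continuous along any given sequence tending to $S$, and
\begin{equation}\label{eq:basic}
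\begin{gathered}
0\preceq T(S)\preceq S,\qquad \ON{S-T(S)}\le3\rho,\\
\rank T(S)=\min(r,\rank S),\qquad \rank(S-T(S))=(\rank S-r)_+ .
\end{gathered}
\end{equation}

\begin{theorem}\label{thm:T}
Write $\bar T=\EE T$. For all $S,S'\succeq0$,
\begin{align}
\EE\FN{S-T(S)}^2&\le(1+c/\beta)\,\tau_r(S)^2,\label{eq:Ta}\\
\EE\FN{T(S)-T(S')}^2&\le324\,q\,\ip{\bar T(S)-\bar T(S'),S-S'}+cL^2\FN{S-S'}^2 .\label{eq:Tb}
\end{align}
\end{theorem}

By the Cauchy--Schwarz inequality, \eqref{eq:Tb} implies
\begin{equation}\label{eq:Tc}
\EE\FN{T(S)-T(S')}^2\lesssim q^2\FN{S-S'}^2 .
\end{equation}

Before proving Theorem~\ref{thm:T}, we estimate the mean of $P$. Suppose that $S\succ0$ and $\rho=1$, and put $g(s)=s^{-q}\xi(s)^2$, $g_i=g(s_i)$ and $\xi_i=\xi(s_i)$. Then $I-P$ is the projection onto $\ran(g(S)\Omega)$. The mean $\EE P$ commutes with every unitary that commutes with $S$, so it equals $\diag(p_i)$ in any eigenbasis of $S$.

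\begin{lemma}\label{lem:p}
In this setting $p_1\ge\dots\ge p_M$, and for all $i$,
\[
p_i\le3s_i^\beta,\qquad 1-p_i\le2\xi_i^2s_i^{-q}.
\]
\end{lemma}
\begin{proof}
We may replace the vanishing $g_i$ by a small positive number and pass to the limit. Put $f_i=1/g_i$, so that $\sum_{i>r}f_i^2=1$. The range of $P$ is distributed as the range of $A=\diag(f)G$, where $G$ is $M\times r$ Gaussian with rows $G_i$. Let $A_i$ be $A$ with row $i$ set to zero. Then
\[
P_{ii}=\frac{t_i}{1+t_i},\qquad t_i=f_i^2\,G_i(A_i^*A_i)^{-1}G_i^* .
\]
This increases with $f_i$ and decreases with every other $f_j$. Exchanging $f_i$ and $f_j$ proves the ordering.

Let $d_l$ be the distance from column $l$ of $A_i$ to the span of its other columns. Averaging over $G_i$ first gives $p_i\le\EE\sqrt{t_i}\le f_i\sum_l\EE d_l^{-1}$. Given the other columns, $d_l=|Q\diag(f)w|$, where $w$ is Gaussian and $Q$ is a projection of corank at most $r$. So $d_l^2$ is a nonnegative combination of squared moduli of Gaussians, with total weight $\tr(Q\diag(f)^2)\ge1$. Convexity of $x^{-1/2}$ gives $\EE d_l^{-1}\le\sqrt\pi$, whence $p_i\le2rf_i$. For $s_i\le1$ we obtain $p_i\le p_i^{1/L}\le3s_i^\beta$. For $s_i>1$ this bound is trivial.

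The last bound is trivial for $i>r$. For $i\le r$, choose a unit vector $v$ annihilated by the rows $G_j$ with $j\le r$, $j\ne i$. Then $Av=f_i(G_iv)e_i+w$, where $w$ is independent of the Gaussian scalar $G_iv$ and $\EE|w|^2=1$. Hence $1-P_{ii}\le\operatorname{dist}(e_i,\ran A)\le|w|/(f_i|G_iv|)$, which has mean at most $2g_i$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:T}]
By continuity and bounded convergence, we may assume that $S,S'\succ0$.

\emph{Step 1: accuracy.} Normalize $\rho=1$, so that $\tau=\tau_r(S)\ge1$. We have $\FN{S-T(S)}\le\FN{S(I-P)}$, and
\[
u:=\sum_{i\le r}(1-p_i)=\sum_{i>r}p_i\le3\tau^2 .
\]
It follows that
\[
\EE\FN{S-T(S)}^2-\tau^2\le\sum_{i\le r}(s_i^2-1)(1-p_i)+\sum_{i>r}(1-s_i^2)p_i .
\]
The second sum is $\lesssim\tau^2/\beta$, because $(1-s^2)s^{\beta-2}\lesssim1/\beta$ on $[0,1]$. In the first sum, the terms with $s_i\le e^{2/\beta}$ contribute $\lesssim u/\beta$. The other terms have $s_i^{-q/2}\le1/(4r)$. Since $(s^2-1)s^{-q/2}\lesssim1/q$ on $[1,\infty)$, they contribute $\lesssim1/q$. This proves~\eqref{eq:Ta}.

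\emph{Step 2: the derivative of the weight.} Let $S_t=S+t(S'-S)$ and $F_t=S_t^{-q}\xi(S_t/\rho_t)^2$. By Lemma~\ref{lem:rank}, the path $P_t$ is almost surely Lipschitz. Fix a time at which $\rho_t$ is differentiable, rescale the path so that $\rho_t=1$, and drop the subscript. In an eigenbasis of $S$, fact (M4) gives $\dot F=-(\Theta F+F\Theta)$, where
\[
\Theta=\gamma\odot\dot S+\dot\rho\diag(\zeta),\qquad \gamma_{ij}=-\frac{g^{[1]}(s_i,s_j)}{g_i+g_j},\qquad \zeta_i=\frac{s_i\xi'(s_i)}{\xi_i},
\]
with $0/0=0$. Note that $|\dot\rho|\le\FN{\dot S}$.

For $i\le j$ put $w_{ij}=w_{ji}=\min(p_i,1-p_j)$. Every deterministic matrix $\Psi$ satisfies
\begin{equation}\label{eq:weights}
\EE\FN{(I-P)\Psi P}^2\le2\sum_{i,j}w_{ij}|\Psi_{ij}|^2 .
\end{equation}
Indeed, split the entries of $\Psi$ according to whether $p_j\le1-p_i$, and discard the left projection on one part and the right projection on the other. By Lemma~\ref{lem:p}, for $i\le j$,
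\begin{equation}\label{eq:w}
w_{ij}\le3s_i^2,\qquad w_{ij}\le2\xi_j^2,\qquad \sum_lw_{ll}\zeta_l^2\le72\,r\,2^{-q}\lesssim1 .
\end{equation}
In particular, pairs with $\xi_j=0$ contribute nothing to~\eqref{eq:weights}.

Let $s_i>s_j$ and $\xi_j>0$, and put $\bar s_{ij}=(s_i+s_j)/2$. Then
\[
(s_i-s_j)\gamma_{ij}=\tanh\Big(\frac q2\log\frac{s_i}{s_j}+\log\frac{\xi_j}{\xi_i}\Big)\le\min\Big(1,\,q\frac{s_i-s_j}{s_i+s_j}\Big)+\frac{4(s_i-s_j)}{\xi_j},
\]
since $\tanh$ is concave on $[0,\infty]$. Equivalently,
\begin{equation}\label{eq:gamma}
\frac2q\gamma_{ij}\le\nu_{ij}+\frac8{q\xi_j},\qquad \nu_{ij}:=\min\Big(\frac1{\bar s_{ij}},\frac1{q(s_i-\bar s_{ij})}\Big)\le\frac{1+1/q}{s_i}.
\end{equation}
If instead $s_i=s_j$, then $|\frac2q\gamma_{ij}-1/s_i|\le4/(q\xi_j)$. Together with~\eqref{eq:w}, these bounds show that $\sum w_{ij}|\Theta_{ij}|^2\lesssim q^2\FN{\dot S}^2$.

We also need to compare $\frac2q\gamma$ with $\bar s$. Define
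\[
\epsilon_{ij}=\begin{cases}(\frac2q\gamma_{ij}-\bar s_{ij})_+,&s_i\ne s_j,\\ \frac2q\gamma_{ij}-\bar s_{ij},&s_i=s_j,\end{cases}\qquad \Psi=\epsilon\odot\dot S+\frac2q\dot\rho\diag(\zeta).
\]
If $\nu_{ij}>\bar s_{ij}$, then $s_i-\bar s_{ij}\le2/(qs_i)$. Hence, for $s_i>s_j$,
\[
\epsilon_{ij}\le(1/s_i-s_i)_++\frac3{qs_i}+\frac8{q\xi_j},
\]
while $|\epsilon_{ij}|\le|1/s_i-s_i|+4/(q\xi_j)$ for $s_i=s_j$. Now $(1/s-s)^2s^\beta\lesssim\beta^{-2}$ on $(0,1]$, and $(s-1/s)^2s^{-q}\lesssim q^{-2}$ on $[1,\infty)$. So Lemma~\ref{lem:p} and~\eqref{eq:w} give $w_{ij}\epsilon_{ij}^2\lesssim\beta^{-2}$ for all $i,j$. By~\eqref{eq:weights},
\begin{equation}\label{eq:Psi}
\EE\FN{(I-P)\Psi P}^2\lesssim\beta^{-2}\FN{\dot S}^2 .
\end{equation}

\emph{Step 3: the derivative of $P$.} Put $A=F\Omega$. Differentiating $I-P=AA^\dagger$ gives
\[
\dot P=(a+b)+(a+b)^*,\qquad a=P\Theta(I-P),\quad b=PF\Theta\Omega A^\dagger .
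\]
As $\mu\to0$, we have $\LL_\mu(A;F\Theta\Omega)\to\FN b^2$ and $\LL_\mu(A;\Theta A)\to\FN a^2$, and the latter form is bounded by $\FN\Theta^2$. Lemma~\ref{lem:sym} and Fatou's lemma give $\EE\FN b^2\le\EE\FN a^2$. Therefore
\begin{equation}\label{eq:ward}
\EE\FN{\dot P}^2=2\EE\FN{a+b}^2\le4\EE\ip{a+b,a}=2\ip{\EE\dot P,\Theta}.
\end{equation}
Also $\EE\FN{\dot P}^2\le8\EE\FN a^2$, which is bounded along the path by Step 2. Thus $\EE P_t$ is Lipschitz, and its derivative is $\EE\dot P_t$ at almost every time. We work at such a time.

Since $\EE P_t$ commutes with $S_t$, we have $(\EE\dot P)_{ij}=\dot S_{ij}(p_i-p_j)/(s_i-s_j)$ when $s_i\ne s_j$. This is a nonnegative multiple of $\dot S_{ij}$. Hence~\eqref{eq:ward} implies
\[
\frac1q\,\EE\FN{\dot P}^2\le\ip{\EE\dot P,\bar s\odot\dot S}+\EE\ip{\dot P,\Psi}.
\]
Write $\bar T_t=\bar T(S_t)=S_t\,\EE P_t$. The first term equals $\ip{\partial_t\bar T,\dot S}-\tr(\dot S\,\EE P\,\dot S)$, which is at most $\ip{\partial_t\bar T,\dot S}$. As $\dot P$ is off-diagonal with respect to $P$, the second term is at most $\frac1{2q}\EE\FN{\dot P}^2+q\,\EE\FN{(I-P)\Psi P}^2$. Using~\eqref{eq:Psi} and $q=\beta L$, we obtain
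\begin{equation}\label{eq:Pdot}
\EE\FN{\dot P}^2\le2q\ip{\partial_t\bar T,\dot S}+cL^2\FN{\dot S}^2 .
\end{equation}

\emph{Step 4: the derivative of $T$.} Choose a smooth, concave, nondecreasing function $h$ on $(0,\infty)$ with $h(s)\le\min(\sqrt s,3)$, and $h(s)=\sqrt s$ for $s\le4$. Put $H_t=h(S_t)$. Near the fixed time, $I-P_t$ vanishes on the eigenvectors with eigenvalue above $4$, so $T(S_t)=S_t-H_t^2+H_tP_tH_t$.

Concavity gives $0\le h^{[1]}(s_i,s_j)\le h(s_j)/s_j\le s_j^{-1/2}$. Hence $\FN{\dot HH}\le\FN{\dot S}$, and
\[
\EE\FN{\dot HP}^2\le\sum_{i,j}|\dot S_{ij}|^2p_j/s_j\le3\FN{\dot S}^2 .
\]
Since $\ON H\le3$, it follows that $\EE\FN{\dot T}^2\le162\,\EE\FN{\dot P}^2+c\FN{\dot S}^2$. With~\eqref{eq:Pdot},
\[
\EE\FN{\dot T}^2\le324\,q\ip{\partial_t\bar T,\dot S}+cL^2\FN{\dot S}^2 .
\]
This inequality is invariant under rescaling. Integrating it over $[0,1]$ proves~\eqref{eq:Tb}.
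\end{proof}

\section{Thin Square Roots}
By (M3), the square root $S\mapsto S^{1/2}$ satisfies $\|S^{1/2}-S'^{1/2}\|_4^4\le\FN{S-S'}^2$. It has $M$ columns, whereas we can afford only $r$. A continuous root with $r$ columns does not exist, since it would trivialize the tautological bundle over a Grassmannian. The next theorem shows that the inequality survives on average.

\begin{theorem}\label{thm:Z}
Let $1\le r<M$. There is a random map $Z$, from positive semidefinite $M\times M$ matrices of rank at most $r$ to $\CC^{M\times r}$, such that $Z(S)Z(S)^*=S$ almost surely for each $S$, and
\[
\EE\|Z(S)-Z(S')\|_4^4\lesssim L^5\FN{S-S'}^2 .
\]
\end{theorem}

Like $T$, the map $Z$ will be a Borel function of $S$ and finitely many Gaussians. The proof uses two special cases. The first has one spare column. It uses the polar factor of a sketch, as in the rounding scheme of~\cite{BKS}.

\begin{lemma}\label{lem:spare}
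Let $r\ge2$ and $q=\lceil2L\rceil$, and let $\Omega$ be $M\times r$ Gaussian. For $S\succeq0$ of rank at most $r-1$, let $S^q\Omega=HW$ be the polar decomposition, where $H\succeq0$ and $W=W(S)$ is a partial isometry onto $\ran H$. Then
\[
\EE\FN{SW(S)-S'W(S')}^2\lesssim L^3\FN{S-S'}^2 .
\]
\end{lemma}
\begin{proof}
Almost surely $\ran H=\ran S$. If $S_j\to S$, then $HW_j=S_j^q\Omega+(H-H_j)W_j\to HW$, and so $S_jW_j\to SW$. We may therefore assume that both ranks equal $r-1$. Join $S$ to $S'$ by the path $R_tR_t^*$ of Lemma~\ref{lem:align}, whose speed is at most $4\FN{S-S'}$. By Lemma~\ref{lem:rank}, $W$ is almost surely smooth along it. It suffices to prove $\EE\FN{S\dot W}^2\lesssim q^3\FN{\dot S}^2$ at each time.

Put $F=S^q$, $A=F\Omega$ and $\alpha=1/q$. By (M4), $\dot F=\Theta F+F\Theta$ for a Hermitian $\Theta$ with $\max(s_i,s_j)|\Theta_{ij}|\le q|\dot S_{ij}|$. In particular, $\FN{S\Theta}\le q\FN{\dot S}$.

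Differentiate $A=HW$ in singular bases of $A$. The block $(\dot W_{ab})_{a,b<r}$ is skew-Hermitian, so for $a,b<r$,
\[
\dot W_{ab}=\frac{\dot A_{ab}-\overline{\dot A_{ba}}}{h_a+h_b},\qquad \dot W_{ar}=\frac{\dot A_{ar}}{h_a}.
\]
Consequently,
\[
\FN{H^\alpha\dot W}^2\le4Q,\qquad Q:=\sum_{a<r,\ b\le r}|\dot A_{ab}|^2\max(h_a,h_b)^{2\alpha-2}.
\]
Integrating the terms of~\eqref{eq:levi} over $\mu\ge\max(h_a,h_b)^2$ gives $Q\le4\int_0^\infty\mu^{\alpha-1}\LL_\mu(A;\dot A)\,d\mu$. Since $\dot A=\Theta A+F\Theta\Omega$, Lemma~\ref{lem:sym} gives $\EE\LL_\mu(A;\dot A)\le4\EE\LL_\mu(A;\Theta A)$. Moreover,
\[
\int_0^\infty\mu^{\alpha-1}\LL_\mu(A;\Theta A)\,d\mu\le\int_0^\infty\mu^{\alpha-1}\tr\Big(\Theta\frac{H^2}{\mu+H^2}\Theta\Big)d\mu=\frac{\pi}{\sin\pi\alpha}\FN{\Theta H^\alpha}^2 .
\]
By (M2), $\EE H^{2\alpha}\preceq(\EE H^2)^\alpha=r^\alpha S^2$, and $r^\alpha\lesssim1$. Hence
\begin{equation}\label{eq:Q}
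\EE Q\lesssim q\FN{S\Theta}^2\le q^3\FN{\dot S}^2 .
\end{equation}

It remains to replace $H^\alpha$ by $S$. Let $G$ be the $(r-1)\times r$ Gaussian matrix obtained by projecting the columns of $\Omega$ onto $\ran S$, and put $\chi=\ON{G^\dagger}$. Then $\chi^{-2}F^2\preceq H^2\preceq\ON G^2F^2$. By (M2), with negative powers taken on the range,
\[
\FN{S\dot W}^2\le4\chi^{2\alpha}Q,\qquad \FN{\Theta H^\alpha}\le\ON G^\alpha\FN{S\Theta},\qquad \ON{H^{\alpha-1}F^{1-\alpha}}\le\chi^{1-\alpha}.
\]
On the event $\chi\le r^6$ we have $\chi^{2\alpha}\lesssim1$, so~\eqref{eq:Q} suffices. On the complement we use $Q\le2\FN{\Theta H^\alpha}^2+2\FN{H^{\alpha-1}F\Theta\Omega}^2$, which gives
\[
\chi^{2\alpha}Q\le2\chi^2\big(\ON G^{2\alpha}\FN{S\Theta}^2+\FN{S\Theta\Omega}^2\big).
\]
The bracket has $L^3$ norm $\lesssim r\FN{S\Theta}^2$. By~\eqref{eq:tail}, $\Pr(\chi>t)\le r^3t^{-4}$, so $\EE[\chi^3;\chi>r^6]\le4r^{-3}$. H\"older's inequality now bounds the contribution of this event by $c\FN{S\Theta}^2$.
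\end{proof}

The second case has rank one. The fourth power matters here, because the second moment would lose a logarithm near the zeros of $y^*w$.

\begin{lemma}\label{lem:phase}
Let $w$ be a Gaussian vector. Put $\tilde y=y\,(y^*w)/|y^*w|$ for $y\ne0$, and $\tilde0=0$. Then $\tilde y$ depends on $y$ only through $yy^*$, and
\[
\EE|\tilde y-\tilde y'|^4\lesssim\FN{yy^*-y'y'^*}^2 .
\]
\end{lemma}
\begin{proof}
The case $y'=0$ is clear, so assume $|y|\ge|y'|>0$. By Lemma~\ref{lem:align}, we can choose phases so that $\Delta=y'-y$ satisfies $|y||\Delta|\le2\FN{yy^*-y'y'^*}$. Put $\eta=|\Delta|/|y|\le2$ and $x=|\Delta^*w|/|y^*w|$. Then
\[
|\tilde y-\tilde y'|\le|\Delta|+2|y|\min(1,x).
\]
Splitting $\Delta$ along $y$ and $y^\perp$ gives $x\le\eta(1+|g_1/g_2|)$ for independent Gaussians $g_1,g_2$. Since $\Pr(|g_1/g_2|>t)=1/(1+t^2)$, we have $\Pr(x>t)\lesssim\eta^2/t^2$. Hence $\EE\min(1,x)^4\lesssim\eta^2$, and $\EE|\tilde y-\tilde y'|^4\lesssim|y|^2|\Delta|^2$.
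\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:Z}]
For $r=1$ this is Lemma~\ref{lem:phase}, so let $r\ge2$. The three random choices below are independent. Primes refer to $S'$, and $\delta=\FN{S-S'}$.

Let $S_1$ be the random truncation of $S$ to rank $r-1$, with $\beta=8$, and let $S_2=S-S_1$. Put $W=W(S_1)$, $V=S_1W$ and $Z_1=S_1^{1/2}W$. By~\eqref{eq:Tc} and Lemma~\ref{lem:spare},
\begin{equation}\label{eq:V}
\EE\FN{S_2-S_2'}^2\lesssim L^2\delta^2,\qquad \EE\FN{V-V'}^2\lesssim L^5\delta^2 .
\end{equation}
The matrix $V$ is obtained from $Z_1$ by squaring its singular values. Thus $(\sD(Z_1)_\pm)^2=\sD(V)_\pm$, and (M1) and (M3) give $\|Z_1-Z_1'\|_4^4\lesssim\FN{V-V'}^2$.

If $\rank S<r$, then $S_2=0$ and we put $y=0$. Otherwise, \eqref{eq:basic} gives $S_2=zz^*$ with $|z|^2\le3\sigma_r(S)$, and $\ker W$ is spanned by a unit vector $v$. In this case let $y$ be the matrix $zv^*$, regarded as a vector in $\CC^{Mr}$. Let $Z_2=\tilde y$ be given by Lemma~\ref{lem:phase}, and set $Z(S)=Z_1+Z_2$. Since $Wv=0$, we have $ZZ^*=S_1+S_2=S$.

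We claim that
\begin{equation}\label{eq:yy}
\FN{yy^*-y'y'^*}\lesssim\FN{S_2-S_2'}+\FN{V-V'} .
\end{equation}
Note that $yy^*=\overline{vv^*}\otimes S_2$, so the claim is clear if $y$ or $y'$ vanishes. Otherwise, Weyl's inequality gives $\sigma_{r-1}(V')=\sigma_{r-1}(S_1')\ge\sigma_r(S')$. As $Vv=0$,
\[
\FN{vv^*-v'v'^*}=\sqrt2\,|(I-v'v'^*)v|\le\frac{\sqrt2\,|V'v|}{\sigma_r(S')}\le\frac{\sqrt2\,\FN{V-V'}}{\sigma_r(S')} .
\]
Multiplying by $\FN{S_2'}\le3\sigma_r(S')$ proves~\eqref{eq:yy}. The theorem follows from~\eqref{eq:V}, \eqref{eq:yy}, Lemma~\ref{lem:phase} and $\|\cdot\|_4\le\FN\cdot$.
\end{proof}

\section{Finitely Representable Factorizations}
\subsection{An Eckart--Young Theorem With Finite Tubes}

\begin{theorem}\label{thm:main}
There is an absolute constant $c$ such that, for all $d,N\ge1$, all $1\le r\le\min(m,p)$, and every complex tensor $\tX\in\ell_2(\ZZ^d)^{m\times p}$,
\begin{equation}\label{eq:main}
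E_{r,N}(\tX)\le E_r(\tX)+c\log^{7/2}(4r)\Big(\omega_1+\sqrt{E_r(\tX)\,\omega_2}\Big).
\end{equation}
In particular, \eqref{eq:intro} holds if $\tX$ has finite spread $n$. Without any assumption on the spread,
\begin{equation}\label{eq:eps}
E_{r,N}(\tX)\le(1+\varepsilon)E_r(\tX)+c\,\varepsilon^{-1}\log^7(4r)\,\omega_1\qquad(0<\varepsilon\le1).
\end{equation}
\end{theorem}

We deduce this from a statement in which the transform domain is any $\sigma$-finite measure space $(D,\nu)$. An \textbf{averaging operator} on $D$ is an operator $\sK f(\theta)=\int K(\theta,\theta')f(\theta')\,d\nu(\theta')$, where $K$ is nonnegative and symmetric, and $\sK1=1$.

\begin{theorem}\label{thm:general}
Let $\sK$ be an averaging operator, let $X\in L^2(D;\CC^{m\times p})$ and $1\le r\le\min(m,p)$, and put
\[
E^2=\int\tau_r(X)^2\,d\nu,\qquad \Lambda^2=L^7\big(\ip{X,X-\sK X}+E\,\|X-\sK X\|\big).
\]
There are $B_0\in L^4(D;\CC^{m\times r})$ and $C_0\in L^4(D;\CC^{r\times p})$ such that
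\[
\|X-(\sK B_0)(\sK C_0)\|\le E+c\Lambda .
\]
\end{theorem}
\begin{proof}
A prime denotes evaluation at $\theta'$, and $\iint$ denotes integration against $K\,d\nu\,d\nu$. For $f,h\in L^2$,
\begin{equation}\label{eq:parts}
\iint\ip{f-f',h-h'}=2\ip{f,h-\sK h}.
\end{equation}
If $\Lambda=0$, then $X=X'$ for almost every pair. Balanced factors of a truncated SVD, chosen as Borel functions of $X(\theta)$, are then fixed by $\sK$. So assume $\Lambda>0$, and take $\beta=8+E/\Lambda$.

At each point put $S=\sS(X)$, $T=T(S)$, $Y=\cor T$ and $Z=Z(T)$. The random maps of Theorems~\ref{thm:T} and~\ref{thm:Z} are independent, and each is drawn once for all points. Define $B_0,C_0$ by $\sqrt2\,Z=\binom{B_0}{C_0^*}$. Then
\[
\widetilde Y:=(\sK B_0)(\sK C_0)=\cor\big((\sK Z)(\sK Z)^*\big).
\]
Since $\FN{X-Y}=\FN{S-T}$, inequality~\eqref{eq:Ta} gives
\begin{equation}\label{eq:excY}
\EE\int\exc_X(Y)\,d\nu\lesssim E^2/\beta .
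\end{equation}

We next bound the oscillation of $T$. We have $S=\sD(X)+\sD(X)_-$. As $0\preceq\bar T\preceq S$, we also have $\ip{\bar T,\sD(X)_-}=0$ and $\ip{\bar T,\sD(X')_-}\ge0$. With $\bar Y=\EE Y$, this gives
\[
\ip{\bar T-\bar T',S-S'}\le\ip{\bar T-\bar T',\sD(X-X')}=\ip{\bar Y-\bar Y',X-X'}.
\]
By~\eqref{eq:excY}, $\|X-\bar Y\|\lesssim E$. Hence~\eqref{eq:parts} yields
\[
\iint\ip{\bar Y-\bar Y',X-X'}=2\ip{\bar Y,X-\sK X}\lesssim L^{-7}\Lambda^2,\qquad \iint\FN{S-S'}^2\lesssim L^{-7}\Lambda^2 .
\]
Substituting in~\eqref{eq:Tb}, we obtain $\EE\iint\FN{T-T'}^2\lesssim\beta L^{-5}\Lambda^2$.

At each point, $\sK T-(\sK Z)(\sK Z)^*$ is the covariance of $Z'$ under the probability measure $K(\theta,\cdot)\,d\nu$. Therefore
\[
0\preceq\sK T-(\sK Z)(\sK Z)^*\preceq\int(Z'-Z)(Z'-Z)^*K(\theta,\theta')\,d\nu(\theta').
\]
Jensen's inequality and Theorem~\ref{thm:Z} give
\[
\EE\|Y-\widetilde Y\|^2\lesssim\EE\iint\big(\FN{T-T'}^2+\|Z-Z'\|_4^4\big)\lesssim L^5\,\EE\iint\FN{T-T'}^2\lesssim\beta\Lambda^2 .
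\]
Finally, apply Lemma~\ref{lem:excess} at each point and use~\eqref{eq:excY}:
\[
\EE\|X-\widetilde Y\|^2-E^2\lesssim E^2/\beta+\beta\Lambda^2\lesssim E\Lambda+\Lambda^2 .
\]
Thus the root mean square error is at most $E+c\Lambda$, and some realization satisfies this bound.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We use the Fej\'er--Korovkin kernel $J(t)=|\sum_{j=0}^Nv_je^{ijt}|^2$, where $v$ is the unit vector proportional to $\sin(\pi(j+1)/(N+2))$. It has degree $N$ and mean $1$. Its Fourier coefficients $J_k$ lie in $[0,1]$, and $J_1=\cos(\pi/(N+2))$. Since $1-\cos kt\le k^2(1-\cos t)$, we have $1-J_k\le5k^2/N^2$.

Let $\sK$ be convolution with $\prod_iJ(\theta_i)$ on $\TT^d$. The multiplier of $I-\sK$ at $k$ lies between $0$ and $5\min(1,|k|^2/N^2)$. Hence, for $X=\widehat\tX$,
\[
\ip{X,X-\sK X}\le5\omega_1^2,\qquad \|X-\sK X\|\le5\omega_2 .
\]
The functions $\sK B_0$ and $\sK C_0$ are symbols of tensors supported in $[-N,N]^d$, so Theorem~\ref{thm:general} proves~\eqref{eq:main}. For~\eqref{eq:intro}, use $\omega_1^2\le\|\tX\|\omega_2$, $E_r(\tX)\le\|\tX\|$ and $\omega_2\le(n/N)^2\|\tX\|$. For~\eqref{eq:eps}, use $\omega_2\le\omega_1$ and the inequality of arithmetic and geometric means.
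\end{proof}

\begin{remark}
Taking $D=\ZZ$ in Theorem~\ref{thm:general} gives a statement about the algebras of~\cite{MA}, and taking $D$ finite gives one about the classical t-product. Also, the factors $B_0,C_0$ depend on $\theta$ only through $X(\theta)$, so even symbols receive even factors. Substituting $x_i=\cos\theta_i$ then gives~\eqref{eq:main} for matrix functions on $[-1,1]^d$ with the Chebyshev weight, with polynomial factors of degree at most $N$ in each variable.
\end{remark}

\subsection{Exact Rates in the Presence of a Gap}\label{sec:rates}
In this subsection we assume that $X=\widehat\tX$ is $C^\infty$, and that $\sigma_r(X(\theta))>\sigma_{r+1}(X(\theta))$ for all $\theta$. Constants may now depend on $\tX$. The rank $r$ truncation $Y$ of $X$ is smooth, and its column spaces form a vector bundle $\mathcal V$ over $\TT^d$, with smooth projection $\Pi$.

Let $\Sk_j\subset\TT^d$ be the set of points with at most $j$ nonzero coordinates. It is the $j$-skeleton of the standard cell structure. Define $\kappa$ to be the least $j$ for which $\mathcal V$ is nontrivial over $\Sk_j$, and put $\kappa=\infty$ if $\mathcal V$ is trivial.

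\begin{theorem}\label{thm:rates}
Assume that the symbol is smooth and has a gap as above. If $\kappa<\infty$, there are $c_1,c_2>0$ such that, for all large $N$,
\[
c_1N^{-\kappa}\le E_{r,N}(\tX)^2-E_r(\tX)^2\le c_2N^{-\kappa}.
\]
If $\kappa=\infty$, the difference is $O(N^{-j})$ for every $j$.
\end{theorem}
\begin{proof}
Choose $t>1$ with $t\sigma_{r+1}(X)\le\sigma_r(X)$ everywhere. Then $Y$ is also a best rank $r$ approximation of $Y+t(X-Y)$. So $2t\ip{X-Y,Y'-Y}\le\FN{Y'-Y}^2$ whenever $\rank Y'\le r$. Together with Lemma~\ref{lem:excess},
\[
(1-1/t)\FN{Y'-Y}^2\le\exc_X(Y')\lesssim\FN{Y'-Y}^2 .
\]
It therefore suffices to estimate $\inf\|Y-BC\|^2$ over trigonometric polynomials $B,C$ of degree at most $N$ in each variable.

\emph{Lower bound.} Let $s=\min\sigma_r(Y)>0$. If $\FN{Y-BC}<s$ on a set, then $\Pi BC$ has rank $r$ there, and $\Pi B$ trivializes $\mathcal V$ over that set. Translations are homotopic to the identity, so $\mathcal V$ is nontrivial over every translate of $\Sk_\kappa$. Each translate thus contains a point where $\FN{Y-BC}\ge s$.

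Let $Y_N$ be the Fourier partial sum of $Y$ over $[-N,N]^d$. It converges to $Y$ uniformly, faster than every power of $N$. For large $N$, the polynomial $\Psi=Y_N-BC$ therefore has norm at least $s/2$ somewhere on each translate. On a $\kappa$-dimensional coordinate torus, or any translate of it, the Cauchy--Schwarz inequality bounds $\sup\FN\Psi^2$ by $(4N+1)^\kappa$ times the mean of $\FN\Psi^2$. Sum over the $\binom d\kappa$ tori that make up $\Sk_\kappa$, and average over translations:
\[
\binom d\kappa\|\Psi\|^2\ge\frac{s^2}{4(4N+1)^\kappa}.
\]
This proves the lower bound.

\emph{Upper bound.} Let $\Sigma$ be the set of points with at least $\kappa$ coordinates equal to $\pi$. It has codimension $\kappa$. Let $\varrho$ be a regularized distance to $\Sigma$~\cite[Chapter VI]{Stein}. That is, $\varrho$ is smooth off $\Sigma$, is comparable to the distance, and satisfies $\partial^a\varrho=O(\varrho^{1-|a|})$. Use coordinates in $[0,2\pi]^d$, and scale $\varrho$ so that $\varrho\le1$ and fewer than $\kappa$ coordinates satisfy $|\theta_i-\pi|<\varrho(\theta)$.

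Choose a smooth $\psi$ with $\psi=0$ on $(-\infty,-1]$ and $\psi=1$ on $[1,\infty)$, and put
\[
\Phi_u(\theta)_i=(1-u)\theta_i+2\pi u\,\psi\Big(\frac{\theta_i-\pi}{\varrho(\theta)}\Big),\qquad0\le u\le1 .
\]
This is a smooth homotopy from the inclusion $\TT^d\setminus\Sigma\to\TT^d$ to a map into $\Sk_{\kappa-1}$. The $\theta$-derivatives of order $j\ge1$ of $\Phi_u$ and $\partial_u\Phi_u$ are $O(\varrho^{-j})$.

By the definition of $\kappa$, the bundle has a smooth orthonormal frame near $\Sk_{\kappa-1}$. Transport it from $u=1$ to $u=0$ by the linear equation $\partial_uU=[\partial_u\Pi_u,\Pi_u]U$, where $\Pi_u=\Pi\circ\Phi_u$. We get an orthonormal frame $U$ of $\mathcal V$ off $\Sigma$. Differentiating the equation in $\theta$ shows inductively that $\partial^aU=O(\varrho^{-|a|})$. The same bounds hold for $U^*Y$, and $Y=U(U^*Y)$.

Let $\mathsf V_N$ be the Fourier multiplier $\phi(k/N)$, where $\phi$ is smooth, is supported in $(-1,1)^d$, and equals $1$ near $0$. It acts by convolution, at scale $1/N$, with a Schwartz function whose integral is $1$ and whose higher moments vanish. For $f=U$ or $f=U^*Y$, the difference between $f(\theta+y)$ and its Taylor polynomial of degree $d-1$ at $\theta$ is $O((|y|/\varrho(\theta))^d)$. This follows from Taylor's theorem when $|y|$ is below half the distance to $\Sigma$, and from bounding each term otherwise. Hence
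\[
\FN{\mathsf V_Nf-f}=O\big(\min(1,(N\varrho)^{-d})\big).
\]
The same bound holds for $Y-BC$, where $B=\mathsf V_NU$ and $C=\mathsf V_N(U^*Y)$. The set $\{\varrho<\eta\}$ has measure $O(\eta^\kappa)$, and $2d>\kappa$. Integration gives $\|Y-BC\|^2=O(N^{-\kappa})$.

If $\kappa=\infty$, apply $\mathsf V_N$ in the same way to a global smooth frame.
\end{proof}

\begin{corollary}\label{cor:exponents}
Fix $r$ and $d$. An integer $j$ occurs as the exponent $\kappa$ in Theorem~\ref{thm:rates}, for some $m$, $p$ and $\tX$, if and only if $2\le j\le d$ and $\pi_{j-1}(U(r))\ne0$. Each such exponent occurs with $E_r(\tX)=0$. In particular, for every $r$ and every $d\ge2$, the order $1/N$ in~\eqref{eq:intro} is optimal.
\end{corollary}
\begin{proof}
If $\pi_{j-1}(U(r))$ is trivial, a frame over $\Sk_{j-1}$ extends over every $j$-cell, so $\kappa\ne j$.

Otherwise there is a nontrivial rank $r$ bundle over $S^j$. Pull it back by the map $\TT^j\to S^j$ that collapses the $(j-1)$-skeleton. The suspension of $\TT^j$ splits as a wedge of spheres, one for each cell of positive dimension, by iterating~\cite[Proposition 4I.1]{Hatcher}. So the attaching map of the top cell has null-homotopic suspension. By the Puppe sequence, $[S^j,BU(r)]\to[\TT^j,BU(r)]$ has trivial kernel, and the pullback is nontrivial.

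Pulling back once more by a coordinate projection $\TT^d\to\TT^j$ gives a bundle with $\kappa=j$. Embed it smoothly in a trivial bundle, and let $\widehat\tX$ be its projection. Then $E_r(\tX)=0$, and the spread is finite. Since $\pi_1(U(r))=\ZZ$, we may take $j=2$, and then $E_{r,N}(\tX)$ has exact order $1/N$.
\end{proof}

For $r=1$ the only finite exponent is $2$. For $r=2$ the exponents include $2,4,5,6,7$ when $d\ge7$. The exponent $3$ never occurs, because $\pi_2(U(r))=0$.

\section{Computational Aspects}
The proof of Theorem~\ref{thm:main} treats a continuum of frequencies, but finitely many suffice. Suppose that $\tX$ is supported in $[-2N,2N]^d$. A general tensor can be cut to this box at the cost of an additional error of order $\omega_1$.

Choose a uniformly shifted grid $D\subset\TT^d$ with $4N+1$ points in each direction, and give it the uniform probability measure. At each node compute $\sS(\widehat\tX)$, its random truncation and a thin root of the truncation, using the same Gaussians at all nodes. Apply an inverse FFT to the roots, and multiply slice $k$ by $\prod_iJ_{k_i}$. The two blocks of the result give $\tB$ and $\tC$.

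This is the construction of Theorem~\ref{thm:general} on $D$. The grid integrates trigonometric polynomials of degree at most $4N$ in each variable exactly. Hence the sampled kernel defines an averaging operator, and the quantities $\ip{X,X-\sK X}$, $\|X-\sK X\|$ and $\|\tX-\tB\star\tC\|$ agree with their continuous counterparts. The discrete value of $E^2$ has mean $E_r(\tX)^2$ over the shift. By Jensen's inequality, the expected error satisfies the bound~\eqref{eq:main}.

The work consists of a bounded number of dense factorizations of order $m+p$ at each node, together with FFTs. This count refers to exact arithmetic; we make no claim about the rounding errors caused by high matrix powers. The output has $r(m+p)(2N+1)^d$ entries.

\section{Conclusions and Future Directions}
For the t-product with infinite tubes, Eckart--Young optimality and finite representability can be had together up to a controlled error. Over the complex numbers, factors of radius $N=O(n\varepsilon^{-1}\log^{7/2}(4r))$ come within $\varepsilon\|\tX\|$ of the optimal Frobenius error for any tensor of spread at most $n$, where $n\ge1$ and $0<\varepsilon\le1$. This needs no extra channel and no gap. For smooth symbols with a gap, the rate is determined by the first skeleton over which the leading singular subspaces admit no continuous basis.

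Several questions remain. We do not know whether the factor $\log^{7/2}(4r)$ can be replaced by a constant. Our lower bounds require $d\ge2$, so a better uniform rate may hold for third order tensors. The factors we construct are complex even when $\tX$ is real. Taking real parts gives real factors with $2r$ channels, and it would be useful to reach $r$. Finally, our filters are two-sided, and applications to control call for a comparable theorem under a causality constraint.

\end{document}
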